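# A Discount Factor of One Third Expresses Every Trajectory Objective, and One Half Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Subramani et al. (2024) showed that every objective given by a function of trajectories can be written as the expected value of a function of one discounted return. Their proof encodes the whole trajectory in the return, which forces the discount factor to tend to zero as the environment grows. We ask whether one discount factor can serve all finite environments. We prove that $\gamma=1/b$, for an integer $b\ge2$, does so if and only if $b\ge3$. For these values we construct a reward whose return loses most of the trajectory but is still a sufficient statistic for the stationary policy. At $\gamma=1/2$, a two-state temporal logic task is already inexpressible. Using a recent dimension formula for self-similar measures, we also show that the equivalence fails for every $\gamma>0.309$ outside a set of Hausdorff dimension zero. Thus $1/3$ works, while almost every nearby or larger discount factor fails.

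## 1 Introduction

One way to extend Markov rewards is to apply a nonlinear *wrapper* $f$ to the discounted return $G$ and rank policies by $\mathbb E[f(G)]$. Subramani et al. (2024) call this formalism Inner Nonlinear Markov Rewards (INMR). Their Theorem 3.1 states that it is exactly as expressive as its vector-reward version, Inner Multi-Objective RL (IMORL), and as arbitrary Functions from Trajectories to Reals (FTR).

Their proof takes $\gamma<1/(|\mathcal S|^2|\mathcal A|)$ and makes $G$ injective. They remark that this discount factor is very small in large environments. The method cannot avoid this, because an injective return requires $\gamma\le1/|\mathcal A|$ even with one state (Section 4.1). We know of no later improvement of their bound.

We show that the dependence on the environment can be removed entirely: $\gamma=1/3$ always suffices. We then give lower bounds that leave little room above $1/3$. Together, these results show that expressivity is not monotone in $\gamma$ and depends on its arithmetic.

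Section 2 gives the definitions, Section 3 states the results, and Section 4 discusses earlier work and limitations. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Basic definitions

We use the setting of Subramani et al. (2024). An *environment* $E=(\mathcal S,\mathcal A,\mathcal T,\mathcal I)$ has finite state and action sets, a transition function and an initial distribution. Policies $\pi:\mathcal S\to\Delta(\mathcal A)$ are stationary and may be stochastic.

Let $X=\mathcal S\times\mathcal A\times\mathcal S$. We write a trajectory as a sequence of transitions $\xi=(e_0,e_1,\dots)\in X^{\mathbb N}$. The *return* of a reward function $R$ is $G_R(\xi)=\sum_{t\ge0}\gamma^tR(e_t)$.

An objective $J$ orders policies by their values $J(\pi)$. One formalism *expresses* another if, in every environment, it induces every policy ordering that the other induces. We write $\sim$ when each expresses the other.

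### 2.2 Formalism definitions

| Formalism | Specification | $J(\pi)$ |
|---|---|---|
| FTR | $F:X^{\mathbb N}\to\mathbb R$ | $\mathbb E_\pi F(\xi)$ |
| $\mathrm{INMR}_\gamma$ | $R:X\to\mathbb R$, $f:\mathbb R\to\mathbb R$ | $\mathbb E_\pi f(G_R)$ |
| $\mathrm{IMORL}_\gamma$ | $k\in\mathbb N$, $R:X\to\mathbb R^k$, $f:\mathbb R^k\to\mathbb R$ | $\mathbb E_\pi f(G_R)$ |
| Linear Temporal Logic (LTL) | a formula $\varphi$ | $\mathbb P_\pi(\xi\models\varphi)$ |
| Limit Average Reward (LAR) | $R:X\to\mathbb R$ | $\lim_N\frac1N\mathbb E_\pi\sum_{t<N}R(e_t)$ |

The subscript indicates that $\gamma$ is fixed in advance. The functions $F$ and $f$ are Borel, and the expectations must converge absolutely for every policy. Every row is a special case of FTR.

**Definition 2.1.** A discount factor $\gamma\in(0,1)$ is *universal* if $\mathrm{INMR}_\gamma\sim\mathrm{FTR}$. A statement holds for *typical* $\gamma$ if it holds outside a set of Hausdorff dimension zero.

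#### 2.2.1 Additional machinery

Take real digits $r_1,\dots,r_n$ and i.i.d. indices $a_t$ with law $p$. The law of $\sum_t\gamma^tr_{a_t}$ is a *self-similar measure with ratio $\gamma$*. Its *entropy rate* is $h=\lim_L\frac1LH(\sum_{t<L}\gamma^tr_{a_t})$. The following facts are used only for results 3.5–3.7.

**Fact 1** (Shmerkin, 2014, Proposition 2.3 and Lemma 2.1). For typical $\gamma$, every self-similar measure with ratio $\gamma$, distinct digits, $n\ge2$ and positive weights has power Fourier decay. The convolution of a measure having power Fourier decay with a measure of lower Hausdorff dimension one is absolutely continuous.

**Fact 2** (OpenAI, 2026, Theorem 1.1). A self-similar measure has lower Hausdorff dimension $\min\{1,h/\log(1/\gamma)\}$. Repeated digits and exact overlaps are allowed.

**Fact 3.** With digits $0,1$ and $H(p)>\log(1/\gamma)$, the self-similar measure is absolutely continuous. This holds for all such $p$ when $\gamma\in(1/2,1)$ is typical (Shmerkin, 2014, Theorem 1.1) or rational (Cheng et al., 2026, Theorem A).

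## 3 Results

Put
$$\gamma_*=\frac1{2\pi}\int_0^{2\pi}\exp(-2+2\cos u)\,du=0.3085\ldots$$
The table summarises our findings.

| Discount factor | $\mathrm{INMR}_\gamma\sim\mathrm{FTR}$ | $\mathrm{IMORL}_\gamma\sim\mathrm{FTR}$ |
|---|---|---|
| $1/3,\ 1/4,\ 1/5,\dots$ | yes | yes |
| typical in $(\gamma_*,1/2)$ | no | yes |
| $1/2$ | no | yes |
| typical or rational in $(1/2,1)$ | no | no |

### 3.1 Positive Results

**Theorem 3.1.** *Let $\gamma=1/b$ for an integer $b\ge3$. For all finite $\mathcal S$ and $\mathcal A$ there is a reward $R:X\to\mathbb R$ with the following property. For every $\mathcal T$, $\mathcal I$ and FTR objective $F$, there is a wrapper $f$ such that*
$$\mathbb E_\pi f(G_R)=\mathbb E_\pi F(\xi)\qquad\text{for all policies }\pi,$$
*and $\sup|f|\le\sup|F|$. In particular, $\gamma$ is universal.* Proof: A.1.

A stationary policy produces a finite transient path followed by a recurrent Markov chain. Given that path and the transition probabilities of that chain, the trajectory carries no further information about the policy. We choose $R$ so that a single return almost surely reveals both.

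The wrapper can be made smooth at the price of approximation.

**Corollary 3.2.** *With $\gamma$ and $R$ as above, suppose that $F$ is bounded and $\mathbb E_\pi F$ is continuous in $\pi$. Then polynomial wrappers approximate $\mathbb E_\pi F$ arbitrarily well, uniformly in $\pi$.* Proof: A.1.

This covers Markov rewards and reward machines with any discount factor. For comparison, vector rewards admit an elementary result.

**Proposition 3.3.** *For every $\gamma\in(0,1/2]$, $\mathrm{IMORL}_\gamma\sim\mathrm{FTR}$.* Proof: A.1.

### 3.2 Negative Results

These results concern policy orderings, and they allow the reward to depend on the objective.

**Theorem 3.4.** *There is a deterministic environment with two states and three actions in which $\mathrm{INMR}_{1/2}$ expresses neither LTL nor LAR. Hence, for an integer $b\ge2$, the discount factor $1/b$ is universal if and only if $b\ge3$.* Proof: A.2.

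At $\gamma=1/2$, a fair choice between two unequal rewards gives a uniformly distributed return. This noise hides whether the agent leaves a state very late or never.

**Theorem 3.5.** *A typical $\gamma\in(\gamma_*,1)$ is not universal, and the failure occurs in an environment with one state.* Proof: A.2.

The difficulty is that the rewards may be chosen to make many action sequences collide, which lowers the entropy of the return. We prove an entropy bound that holds for every sufficiently large set of distinct rewards.

**Theorem 3.6.** *If $\gamma\in(1/2,1)$ is typical or rational, then $\mathrm{IMORL}_\gamma$ does not express FTR, even with one state and two actions.* Proof: A.2.

To defeat all integrable wrappers, the last two theorems use complicated objectives. Against bounded wrappers, an ordinary objective is enough.

**Proposition 3.7.** *For typical $\gamma>\gamma_*$, and for rational $\gamma>1/2$, $\mathrm{INMR}_\gamma$ with bounded wrappers does not express LAR.* Proof: A.2.

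## 4 Discussion and Related Work

The closest work is Subramani et al. (2024), whose definitions we adopt and whose Theorem 3.1 we strengthen. Abel et al. (2021) and Skalse and Abate (2023) exhibit tasks that Markov rewards without a wrapper cannot express. Pitis (2019) and Bowling et al. (2023) derive reward representations from axioms and allow the discount to vary along a trajectory. Bertrand et al. (2026) study the optimisation of discontinuous utilities of discounted sums. Our question is which objectives such utilities can represent.

Several ideas come from fractal geometry. Detecting singularity through Fourier coefficients at powers of the base goes back to Erdős (1939). Nazarov et al. (2012) and Simon and Vágó (2017) use Baire category to find parameters at which a given overlapping measure is singular with respect to Lebesgue measure. We borrow that strategy, but must separate the return laws of all Markov chains from one another, including those that mix arbitrarily slowly, and must also recover the transient path. For Markov measures without overlaps, see Heurteaux and Stos (2013). Convolutions of invariant measures on the circle, which arise in our construction, were studied by Lindenstrauss et al. (1999).

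Lemma A.1 is a Bertini–Noether type specialisation argument, and the last step of Theorem 3.1 is Rao–Blackwell conditioning. The passage from dimension to absolute continuity in Lemma A.7 is Shmerkin's (2014) argument.

### 4.1 Limitations and Future Work

We do not determine the whole set of universal discount factors. Below $\gamma_*$ we know only the values $1/b$. The exceptional set in Theorem 3.5 contains $1/3$ and might contain a larger universal value. Fact 2 and the rational case of Fact 3 come from recent preprints; results 3.1–3.4 depend on neither.

The reward in Theorem 3.1 comes from a category argument, and exact decoding needs unbounded precision. The theorem concerns expressivity and gives no practical algorithm.

Stationarity is essential. With one state and $n$ actions, every trajectory is produced by a deterministic history-dependent policy, and FTR can order these strictly. The return must then be injective, so the compact sets of returns with different first actions are at some distance $\delta>0$. This gives $n^L$ returns that are $\delta\gamma^{L-1}$-separated in a bounded interval, whence $\gamma\le1/n$.

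## 5 Conclusion

For stationary policies, a wrapped scalar return can express every trajectory objective at a discount factor that does not depend on the environment. The value $1/3$ suffices. The value $1/2$ does not, and neither does a typical value above $0.309$. At familiar values such as $0.9$ and $0.99$, no number of reward functions suffices.

## Reproducibility Statement

This work contains no experiments. Appendix A proves every result from Facts 1–3 and standard textbook theorems.

## A Appendix: Theorems and Proofs

### A.1 Results of Expressivity

Fix $\gamma=1/b$ with $b\ge3$. Put $D=|\mathcal S|!$, $B=b^D$ and $\chi(x)=\exp(2\pi ix)$. Let $\tau$ shift a trajectory by $D$ steps. Write $1_e$ for the indicator reward of $e\in X$, and $G_e$ for its return. For an integer reward $K\in\mathbb Z^X$ and $k\ge0$,
$$B^kG_K\equiv G_K\circ\tau^k\pmod 1.\tag{1}$$

**Chains and regimes.** A *chain* $p:X\to[0,1]$ gives the transition probabilities of an irreducible Markov chain on a set $C(p)\subseteq\mathcal S$, and vanishes on all other transitions. The long-run frequencies $\rho_p(e)$ determine $p$, and are continuous in $p$ when its support is fixed. The period of $p$ divides $D$.

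A *regime* $m$ is the law of a chain started from its stationary distribution conditioned on one cyclic class. It is invariant and mixing under $\tau$. For $\ell\in\mathbb Z$, put
$$c_K^m(\ell)=\mathbb E_m\chi(\ell G_K),\qquad c_e^m=c_{1_e}^m.$$

**Types.** A *type* $\theta=(s,w,p)$ consists of a state $s$, a chain $p$, and a possibly empty path $w$ from $s$ to $C(p)$, none of whose transitions starts in $C(p)$. Under $\mathbb P_\theta$, the trajectory follows $w$ and then runs $p$. The *label* of $\theta$ is $(w,p)$, and its *shape* is $(s,w,\operatorname{supp}p)$. There are countably many shapes. A *cell* is a compact set of types of one shape.

Under $\mathbb P_\theta$, the law of $\tau^k\xi$ converges to a regime $m(\theta)$, which is weakly continuous in $\theta$ on each shape. For continuous functions $\phi_1,\dots,\phi_j$ on $X^{\mathbb N}$,
$$\mathbb E_\theta\prod_i\phi_i(\tau^{k_i}\xi)-\prod_i\mathbb E_{m(\theta)}\phi_i\longrightarrow0\tag{2}$$
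uniformly on each cell, as the $k_i$ and their pairwise distances tend to infinity. Indeed, the $D$-step matrix on a cyclic class is primitive, so its powers converge uniformly on a cell. The Markov property gives (2) for cylinder functions, and these are uniformly dense.

**Rigid transitions.** Call $e$ *rigid* for $p$ if $p(e)=0$, or if $e$ is the only transition of $\operatorname{supp}p$ that starts in its cyclic class. In that case, the times at which $e$ occurs under $\mathbb P_\theta$ are deterministic and eventually $D$-periodic. So $G_e$ is almost surely a constant $g$ that depends only on the shape, and $B^a(B-1)g\in\mathbb Z$ for some integer $a\ge0$.

If $e$ is not rigid, then almost surely it does not occur at all times of any infinite arithmetic progression. To see this, take the step to be a multiple of $D$. The chain is then in a fixed cyclic class at those times, and takes some other transition from that class infinitely often.

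The first two lemmas let us cancel a common factor from a product of Fourier coefficients, even though that factor may have many zeros.

**Lemma A.1.** *Let $\Phi_i(\zeta)=\int\chi(\zeta x)\,d\mu_i(x)$ for compactly supported finite measures $\mu_1,\dots,\mu_n$. There is an integer $q\ge1$ such that, for all but finitely many $u\in\mathbb R/q\mathbb Z$, the following holds. If $\alpha,\alpha'\in\mathbb C^n$ and $(\alpha\cdot\Phi)(\alpha'\cdot\Phi)$ vanishes on $u+q\mathbb Z$, then one of the two factors vanishes on all of $u+q\mathbb Z$.*

*Proof.* Let $\mathcal M$ be the field of meromorphic functions on $\mathbb C$. Put $\Bbbk=\bigcup_q\mathbb C(\chi(\zeta/q))$, and let $\bar\Bbbk$ be its algebraic closure inside an algebraic closure of $\mathcal M$.

First, $\Bbbk$ is algebraically closed in $\mathcal M$. If $g\in\mathcal M$ is algebraic over $\Bbbk$, then its integer translates are roots of one polynomial over $\mathbb C(\chi(\zeta))$. Two of them coincide, so $g$ has an integer period $q$. Thus $g$ is a meromorphic function of $\chi(\zeta/q)\in\mathbb C^*$. That function is algebraic, so it has polynomial growth at $0$ and $\infty$ and is rational.

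In characteristic zero it follows that $\mathcal M$ and $\bar\Bbbk$ are linearly disjoint over $\Bbbk$ (Lang, 2002, VIII.4). We can therefore fix $q$ such that, with $z=\chi(\zeta/q)$, the $\bar\Bbbk$-linear relations among the $\Phi_i$ are spanned by relations over $\mathbb C(z)$.

Cut each $\mu_i$ and each $\mu_i*\mu_{i'}$ along the intervals $[j/q,(j+1)/q)$, and translate the pieces to $[0,1/q)$. Let $\nu_1,\dots,\nu_r$ be a basis for the span of these pieces. Then
$$\alpha\cdot\Phi=\sum_h\Lambda_h(z;\alpha)\hat\nu_h,\qquad(\alpha\cdot\Phi)(\alpha'\cdot\Phi)=\sum_hM_h(z;\alpha,\alpha')\hat\nu_h,$$
where $\Lambda_h$ is linear and $M_h$ is bilinear, with coefficients that are Laurent polynomials in $z$.

By uniqueness of Fourier series, a measure on $[0,1/q)$ whose transform vanishes on $u+q\mathbb Z$ is zero. Since $z$ is constant on $u+q\mathbb Z$, either displayed expression vanishes there exactly when all its coefficients vanish at $z=\chi(u/q)$. Letting $u$ vary also shows that the $\hat\nu_h$ are linearly independent over $\mathbb C(z)$. By the choice of $q$,
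$$\alpha\in\bar\Bbbk^n,\quad\alpha\cdot\Phi=0\quad\Longrightarrow\quad\Lambda_h(z;\alpha)=0\text{ for all }h.\tag{3}$$

Suppose the conclusion fails for infinitely many $u$. Then for some $h,h'$ the system
$$M_1=\dots=M_r=0,\qquad\Lambda_h(z;\alpha)\Lambda_{h'}(z;\alpha')\ne0$$
has a complex solution for infinitely many values of $z$. It therefore has a solution over $\bar\Bbbk$. Otherwise the Nullstellensatz would put a power of $\Lambda_h\Lambda_{h'}$ in the ideal $(M_1,\dots,M_r)$ of $\mathbb C(z)[\alpha,\alpha']$, and specialising $z$ away from finitely many poles would give a contradiction.

For this solution, $(\alpha\cdot\Phi)(\alpha'\cdot\Phi)=0$ in a field. So one factor is zero, contradicting (3). ∎

**Lemma A.2.** *Let $c,d$ be finite linear combinations of sequences $c_K^m$. Suppose that $cd=0$ on $\mathbb Z$ and that $c(\ell_0)\ne0$ for some $\ell_0\ne0$. Then $d$ vanishes on $\ell_0+Q\mathbb Z$ for some integer $Q\ge1$.*

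*Proof.* Let $\Phi$ list the functions $\zeta\mapsto\mathbb E[\chi(\zeta G_K)\mid s_0=s]$ for all the rewards, chains and states involved. If $\ell\equiv\ell_0\pmod{b^t}$, the first $t$ terms of $\ell G_K$ and $\ell_0G_K$ agree modulo 1. By the Markov property at time $t$, there are vectors $\alpha_t,\alpha_t'$ such that, for all these $\ell$,
$$c(\ell)=\alpha_t\cdot\Phi(\ell/b^t),\qquad d(\ell)=\alpha_t'\cdot\Phi(\ell/b^t).$$
Take $q$ from Lemma A.1, and choose $t$ so that $u=\ell_0/b^t$ is not exceptional. The product vanishes on $u+q\mathbb Z$, and the first factor is nonzero at $u$. So the second factor vanishes there, and $Q=qb^t$ works. ∎

Call $K\in\mathbb Z^X$ *live* if, for every regime $m$, there is an integer $\ell\ne0$ with
$$c_K^m(\ell)\prod_{e\in X}c_e^m(\ell)\ne0.$$

**Lemma A.3.** *The zero reward is live. If $K$ is live and $e\in X$, then $K_N=B^NK+1_e$ is live for all large $N$.*

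**Intuition:** For one chain, the two parts of $K_N$ become independent as $N$ grows. Mixing is not uniform over chains. However, a slowly mixing chain imitates a fixed chain at a small exponential cost, and this is enough to rule out a uniform distribution.

*Proof.* Modulo 1, $G_e$ equals $\sum_{t\ge1}b^{-t}1_e(e_t)\in[0,1/2]$. This sum is almost surely zero if $p(e)=0$, and almost surely positive otherwise. So $c_e^m(1)$ either equals $\pm1$ or has positive imaginary part. Hence $0$ is live.

Suppose that $K_N$ is not live for infinitely many $N$, with witnessing regimes $m_N$ and chains $p_N$. For $M=|X|+1$ trajectories, put
$$Y_N=G_{K_N}(\xi)+\sum_{e'\in X}G_{e'}(\xi^{e'}).$$
Under $m_N^{\otimes M}$, all nontrivial Fourier coefficients of $Y_N$ vanish, so $Y_N$ is uniform modulo 1.

Pass to a subsequence on which the support and the initial cyclic class are fixed and $p_N$ converges. Let $p$ be the restriction of the limit to one of its recurrent classes. A cycle of $p$ meets every cyclic class of $p_N$, so some $s\in C(p)$ has $m_N(s_0=s)>0$ for all these $N$. Let $m$ be the regime of $p$ whose initial class contains $s$, and let $\ell$ witness that $K$ is live at $m$. By (1) and mixing,
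$$a_N:=\mathbb E_{m^{\otimes M}}\chi(\ell Y_N)\longrightarrow a:=c_K^m(\ell)\,c_e^m(\ell)\prod_{e'}c_{e'}^m(\ell)\ne0.$$

Put $A_L(y)=L^{-1}\sum_{k<L}\chi(\ell B^ky)$. For uniform $y$, its mean is zero and the base-$B$ digits of $y$ are independent. Changing the $j$th digit changes $A_L$ by at most $4\pi|\ell|L^{-1}\min(1,B^{L-j})$. McDiarmid's inequality, applied to the real and imaginary parts, gives
$$m_N^{\otimes M}\big(|A_L(Y_N)|\ge|a|/2\big)\le4\exp(-\kappa L),\tag{4}$$
where $\kappa>0$ does not depend on $N$ or $L$.

Choose $\eta>0$ with $(1-\eta)^{MD}>\exp(-\kappa)$. Fix $N$ so large that $p_N\ge(1-\eta)p$ and $|a_N|>3|a|/4$. By (1) and the ergodic theorem, $A_L(Y_N)\to a_N$ almost surely under $m^{\otimes M}$. This remains true when all $M$ trajectories are conditioned to start at $s$.

Changing the trajectories after time $DL$ changes $A_L(Y_N)$ by $O_N(1/L)$. So for large $L$ there is a set of $M$-tuples of length-$DL$ paths from $s$, with probability at least $1/2$ under $p$, all of whose continuations satisfy $|A_L(Y_N)|\ge|a|/2$. Its probability under $m_N^{\otimes M}$ is at least
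$$\tfrac12\,m_N(s_0=s)^M(1-\eta)^{MDL}.$$
This contradicts (4) as $L\to\infty$. ∎

**Lemma A.4.** *Let $K$ be live, and let $m,m'$ be regimes of chains $p,p'$. Suppose that $c_K^m=c_K^{m'}$ and $c_K^mc_e^m=c_K^{m'}c_e^{m'}$. Then either $\rho_p(e)=\rho_{p'}(e)$, or $e$ is rigid for both chains.*

*Proof.* Choose $\ell_0\ne0$ with $c_K^m(\ell_0)c_e^m(\ell_0)\ne0$. By Lemma A.2, $c_e^m=c_e^{m'}$ on some progression $\ell_0+Q\mathbb Z$. Push the complex measures $\chi(\ell_0G_e)\,dm$ and $\chi(\ell_0G_e)\,dm'$ forward by $QG_e\bmod1$. The images have the same Fourier coefficients, so they are equal, and they are nonzero.

It follows that any σ-compact sets of full measure for $m$ and for $m'$ have intersecting images. We can therefore choose trajectories $\xi,\xi'$, with the almost-sure frequency and rigidity properties of their respective regimes, such that $x=G_e(\xi)-G_e(\xi')$ is rational.

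Let $d_t=1_e(e_t)-1_e(e_t')$. The numbers $x_n=\sum_{t\ge1}b^{-t}d_{n+t}$ lie in $[-1/2,1/2]$ and are congruent to $b^nx$ modulo 1. If some $|x_n|=1/2$, then $d_t$ is eventually constant. Otherwise $x_n$ is determined by its residue, so it is eventually periodic, and so is $d_{n+1}=bx_n-x_{n+1}$.

Suppose that the frequencies differ, say $\rho_p(e)>\rho_{p'}(e)$. Then $d_t=1$ along an infinite progression, so $e$ is rigid for $p$ and occurs periodically in $\xi$. Its occurrences in $\xi'$ are therefore eventually periodic. Either they stop, in which case $p'(e)=0$, or they contain an infinite progression. In both cases $e$ is rigid for $p'$. ∎

Say that cells $U,U'$ are *split by $e$* if one of the following holds.

- **(I)** The transition $e$ is non-rigid for at least one of the two shapes, and its frequency differs between every $\theta\in U$ and every $\theta'\in U'$.
- **(II)** The transition $e$ is rigid for both shapes, and the constant values $g,g'$ of $G_e$ differ.

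Any two types with different labels have neighbourhoods that are split. If $p\ne p'$, choose $e$ with different frequencies. If $p=p'$, choose a transition that occurs at different times in $w$ and $w'$; it lies outside $\operatorname{supp}p$ and so is rigid. Whenever the chosen $e$ is rigid for both, $g\ne g'$, because distinct $0$–$1$ sequences have distinct values in base $b\ge3$.

An *$\varepsilon$-test* for $(R,U,U')$ is a continuous $h:\mathbb R\to[0,1]$ with
$$\sup_{\theta\in U}\mathbb E_\theta h(G_R)<\varepsilon,\qquad\inf_{\theta\in U'}\mathbb E_\theta h(G_R)>1-\varepsilon.$$
Let $\mathcal G=\{B^{-n}K:K\text{ live},\ n\ge0\}$.

**Lemma A.5.** *If $U,U'$ are split by $e$ and $\varepsilon>0$, then the rewards in $\mathcal G$ that admit an $\varepsilon$-test are dense in $\mathcal G$.*

*Proof.* By rescaling, it suffices to approximate a live $K$. We use $R_n=K+y_n1_e$. In case (I), let $y_n=B^{-n}$. In case (II), let $y_n=\sum_{i=1}^nB^{-N_i}$, where $N_0=0$ and each gap $N_i-N_{i-1}$ is at least $n$. Choose these gaps successively by Lemma A.3, so that $B^{N_n}R_n$ is live. In both cases $0<y_n\le2B^{-n}$, and $R_n\in\mathcal G$ for large $n$.

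It is enough to show that each pair $(\theta,\theta')\in U\times U'$ has relative neighbourhoods, independent of $n$, on which $R_n$ admits $o(1)$-tests. Indeed, for fixed $\theta$, cover $U'$ by finitely many of these neighbourhoods and take the maximum of the tests. This separates a neighbourhood of $\theta$ from all of $U'$. Then cover $U$ and take the minimum.

For each pair we give a continuous statistic of $x=G_{R_n}$ that concentrates in separated sets near $\theta$ and near $\theta'$. Composing it with a continuous cutoff gives the test. Write $m=m(\theta)$ and $m'=m(\theta')$.

*Suppose first that $c_K^m(\ell)\ne c_K^{m'}(\ell)$ for some $\ell$.* Average $\chi(\ell B^kx)$ over $n/4\le k\le n/2$. By (1), each term is $\chi(\ell G_K\circ\tau^k)+o(1)$. By (2), the average converges in $L^2$ to the coefficient $c_K(\ell)$ of the type's regime, uniformly on each cell. The limit is continuous in the type, as required.

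From now on assume that $c_K^m=c_K^{m'}$.

*Case (I).* By Lemma A.4, $c_Kc_e$ differs between $m$ and $m'$ at some $\ell$. Average over $2n\le k\le5n/2$ the terms
$$\chi(\ell B^kx)=\chi(\ell G_K\circ\tau^k)\,\chi(\ell G_e\circ\tau^{k-n}).$$
For all but $o(n^2)$ pairs of terms, the four times involved are far apart. So by (2) the average converges in $L^2$ to $c_K(\ell)c_e(\ell)$, uniformly on each cell.

*Case (II).* Choose $\ell\ne0$ with $c=c_K^m(\ell)\ne0$. Choose $j\ge0$ so that $\delta=\ell(g'-g)B^{-j}$ satisfies $0<|\delta|<1/(2B)$. Put
$$T_n(x)=\frac1n\sum_{i=1}^n\chi\big(\ell B^{N_i-j}(x-gy_n)\big).$$
On $U$ we have $x-gy_n=G_K$, so $T_n\to c_K(\ell)$ uniformly in $L^2$. On $U'$, the $i$th term acquires the deterministic factor
$$\omega_{n,i}=\chi\Big(\delta\sum_{h=1}^nB^{N_i-N_h}\Big).$$
For large $n$, the terms with $h<i$ contribute an element of $(B-1)^{-1}\mathbb Z$ to this argument. The term $h=i$ contributes $\delta$, and the rest contribute $o(1)$. The argument is therefore at distance at least $|\delta|/2$ from $\mathbb Z$, and $\operatorname{Re}\omega_{n,i}\le\cos(\pi\delta)<1$.

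By (2), $T_n-c_K(\ell)\,n^{-1}\sum_i\omega_{n,i}\to0$ in $L^2$, uniformly on $U'$. So $\operatorname{Re}(T_n/c)$ concentrates close to $1$ near $\theta$, and is bounded away from $1$ with high probability near $\theta'$. ∎

**Proof of Theorem 3.1.** For each shape, choose a countable base of compact neighbourhoods. List the split pairs among them as $(U_i,U_i')$. The rewards admitting a $2^{-j}$-test for $(U_i,U_i')$ form an open set, since $G_R$ is continuous in $R$ uniformly in $\xi$. By Lemma A.5, they are dense in the nonempty complete space $\overline{\mathcal G}$. Baire's theorem gives a single $R$ with tests $h_{ij}$ for all $i,j$. This choice does not involve $\mathcal T$, $\mathcal I$ or $F$.

Let $W_i=\{x:h_{ij}(x)\to0\text{ as }j\to\infty\}$. The errors are summable, so $\mathbb P_\theta(G_R\in W_i)$ is $1$ on $U_i$ and $0$ on $U_i'$. Put
$$Z_\theta=\bigcap_{i:\,\theta\in U_i}W_i\ \cap\bigcap_{i:\,\theta\in U_i'}(\mathbb R\setminus W_i).$$
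Then $\mathbb P_\theta(G_R\in Z_\theta)=1$, and types with different labels have disjoint sets $Z_\theta$.

Each label belongs to finitely many types. So the set of pairs $(x,\lambda)$, with $x\in Z_\theta$ for some $\theta$ of label $\lambda$, is Borel. It contains at most one $\lambda$ for each $x$. By the Lusin–Souslin theorem (Kechris, 1995, §15), it is the graph of a Borel function $\lambda(x)$ on a Borel set.

Under any policy, the trajectory almost surely follows a finite path $w$ and then enters a recurrent class, on which it runs a chain $p$. Only countably many labels $\lambda=(w,p)$ occur for that policy. The conditional law $\mathbb P_\lambda$ of the trajectory does not depend on the policy:

- If $w$ is nonempty, it is the law of the unique type with that label.
- If $w$ is empty, it is the law of $p$ started from $\mathcal I(\,\cdot\mid C(p))$.

In both cases $\lambda(G_R)=\lambda$ almost surely under $\mathbb P_\lambda$.

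Define $f(x)=\int F\,d\mathbb P_{\lambda(x)}$ wherever this is defined and absolutely convergent, and $f(x)=0$ elsewhere. Then $f$ is Borel and $\sup|f|\le\sup|F|$. Under every policy, $f(G_R)$ is the conditional expectation of $F$ given the label. It is therefore integrable and has the same mean as $F$. ∎

**Proof of Corollary 3.2.** Suppose that a signed measure on the compact policy space annihilates the continuous function $\pi\mapsto\mathbb E_\pi f(G_R)$ for every polynomial $f$. The corresponding mixture of return laws has compact support and zero moments, so it is zero. The measure therefore annihilates the values of every bounded Borel wrapper, and by Theorem 3.1 these include $\mathbb E_\pi F$. The Hahn–Banach theorem finishes the proof. ∎

**Proof of Proposition 3.3.** Use the vector return $(G_e)_{e\in X}$. Suppose that two trajectories with the same return first differ at time $t$, taking $e$ and $e'$ from the same state. Comparing these two coordinates forces $\gamma=1/2$, and forces the tails to be $e,e',e',\dots$ and $e',e,e,\dots$.

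There are countably many such trajectories. Each has probability zero under every policy, because repeating one loop forever requires that loop to have probability one, which excludes the other. Off this set the return is injective and has a Borel inverse. Compose $F$ with that inverse. ∎

### A.2 Results of Non-Expressivity

Let $E_n$ have states $s_0,s_1$, initial state $s_0$, and actions $a_1,\dots,a_n$ and *exit*. At $s_0$, each $a_i$ is a loop and *exit* leads to $s_1$. At $s_1$, every action is a loop.

Given distributions $p,p'$ on $a_1,\dots,a_n$, let $\pi_q$ be the following policy. At $s_0$ it exits with probability $q$ and otherwise samples from $p$. At $s_1$ it samples from $p'$.

Consider a LAR objective whose loop rewards are distinct, lying in $[0,1]$ at $s_0$ and in $[2,3]$ at $s_1$. Any INMR specification $(R,f)$ with the same ordering has two properties.

- **(a)** At each state, $R$ gives distinct rewards to $a_1,\dots,a_n$. Otherwise two strictly ordered deterministic policies would have equal returns.
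- **(b)** The value $J(\pi_q)$ is constant for $q>0$, and strictly exceeds $J(\pi_0)$.

Let $v_L$ be the expectation of $f(G_R)$ given exit at time $L$. Then $J(\pi_q)=\sum_Lq(1-q)^Lv_L$. So (b) is contradicted if
$$v_L\to J(\pi_0).\tag{5}$$

**Proof of Theorem 3.4 by construction.** Take $E_2$, with $p$ and $p'$ fair. Properties (a) and (b) are also forced by the LTL formula
$$\square(s_0,a_1,s_0)\ \lor\ \lozenge(s_1,a_1,s_1).$$
It therefore suffices to derive (5) from (a).

After an affine change of $R$, absorbed into $f$, the loops at $s_0$ have rewards $0$ and $1/2$. Under $\pi_0$ the return is uniform on $[0,1]$. Thus $f\in L^1[0,1]$ and $J(\pi_0)=\int_0^1f$.

Given exit at time $L$, the return is $2^{-L}(j+Y)$. Here $j$ is uniform on $\{0,\dots,2^L-1\}$ and records the first $L$ actions in binary. The variable $Y$ is independent of $j$, and by (a) it is uniform on a fixed nondegenerate interval. Fix an integer $M\ge0$ with $|Y|<2^M$, and let $L$ be large.

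First suppose that $j<2^M$ or $j\ge2^L-2^M$. Then the first $L-M$ actions are equal. Consider the policy that gives this action probability $0.8$ at $s_0$, gives each other action there probability $0.1$, and is fair at $s_1$. It produces this word followed by *exit* with probability at least $10^{-M-1}0.8^L$. Integrability under the two such policies gives
$$\mathbb E\,|f(2^{-L}(j+Y))|=O(0.8^{-L}).$$
So these $2^{M+1}$ values of $j$ contribute $O(1.6^{-L})$ to $v_L$.

Let $\psi$ be the density of $Y\bmod1$, extended periodically. It is bounded and has mean one. The remaining values of $j$ contribute a density supported in $[0,1]$. That density is at most $\psi(2^Lx)$, with equality except within $2^{M+1-L}$ of the endpoints. Hence
$$v_L=\int_0^1f(x)\psi(2^Lx)\,dx+o(1)\longrightarrow\int_0^1f.$$
The last limit is immediate for continuous $f$, and follows for $f\in L^1$ by approximation. This proves (5). ∎

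Call $\gamma$ *$n$-smoothing* if, for any $n$ distinct real digits, the self-similar measure is absolutely continuous for every $p$ in some nonempty relatively open subset of a positive-dimensional face of the probability simplex. By Fact 3 and an affine change of digits, typical and rational $\gamma>1/2$ are $2$-smoothing.

**Lemma A.6.** *Let $\gamma\in(\gamma_*,1)$ be transcendental. There is an $n$ such that, for any $n$ distinct real digits, the entropy rate exceeds $\log(1/\gamma)$ on a nonempty relatively open subset of a positive-dimensional face.*

**Intuition:** We treat the digits as polynomials in $\gamma$ and reveal the return one coefficient at a time. Either four digits can be told apart, or each new coefficient contains an approximately compound Poisson term of rate one.

*Proof.* Put $\Psi(\lambda)=\frac1{2\pi}\int_0^{2\pi}\exp(-2\lambda(1-\cos u))\,du$, so that $\Psi(1)=\gamma_*$. Choose $k$ so large that
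$$\Psi\Big(1-\frac1{k+1}\sum_{j=1}^{k+1}\frac1j\Big)<\gamma,\tag{6}$$
and let $n=3^k$.

Apply to the digits a $\mathbb Q(\gamma)$-linear functional, with values in $\mathbb Q(\gamma)$, that keeps them distinct. Then clear denominators. This cannot increase the entropy rate. Since $\gamma$ is transcendental, we may regard the digits as distinct polynomials $r_a\in\mathbb Z[x]$, and the partial return as $\sum_{t<L}x^tr_{a_t}(x)$.

Arrange the digits in a tree by their coefficients, starting from the constant term. If a node has at least four children, choose one digit below each of four children. The partial return then determines any word in these digits, one letter at a time. The entropy rate on this face is $H(p)$, which exceeds $\log(1/\gamma)$ near the uniform distribution because $\gamma>1/4$.

Otherwise some leaf has at least $k$ branching ancestors. After subtracting that digit from all the others, we obtain digits
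$$r_0=0,\qquad r_i=c_ix^{v_i}+\text{higher terms}\quad(1\le i\le k),$$
with $v_1<\dots<v_k$ and nonzero integers $c_i$. Give them positive probabilities $p_0,\dots,p_k$.

Let $\mathcal F_j$ be generated by the events $\{a_t=i\}$ with $i\ge1$ and $t+v_i\le j$. It determines the coefficients of the partial return up to degree $j$. For $v_k\le j<L$, the coefficient of $x^j$ is
$$\sum_{i=1}^kc_i\,1[a_{j-v_i}=i]+\text{an }\mathcal F_{j-1}\text{-measurable term}.$$

The times $j-v_i$ are distinct. About $a_{j-v_i}$, the field $\mathcal F_{j-1}$ reveals only which of the values $1,\dots,i-1$ it takes, if any. Call $i$ *active* if it takes none of them, and put $\eta_i=p_i/(1-p_1-\dots-p_{i-1})$. The indices are active independently, with probabilities $p_i/\eta_i$. Given $\mathcal F_{j-1}$, the active indicators are independent Bernoulli$(\eta_i)$ variables, and the others vanish.

Put $\lambda_i=p_i(1-\eta_i)$ and $\lambda=\sum_i\lambda_i$. By Parseval's identity, the expected conditional collision probability of the coefficient is
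$$\frac1{2\pi}\int_0^{2\pi}\prod_i\big(1-2\lambda_i(1-\cos c_iu)\big)\,du\le\frac1{2\pi}\int_0^{2\pi}\exp\Big(-2\sum_i\lambda_i(1-\cos c_iu)\Big)du\le\Psi(\lambda).$$
The last step is Jensen's inequality with weights $\lambda_i/\lambda$.

Shannon entropy is at least minus the logarithm of the collision probability. By Jensen's inequality and the chain rule, the partial return therefore has entropy at least $(L-v_k)\log(1/\Psi(\lambda))$. For uniform $p$ we have $\eta_i=1/(k+2-i)$, and $\lambda$ is the argument in (6). Continuity of $\lambda$ in $p$ completes the proof. ∎

**Lemma A.7.** *A typical $\gamma\in(\gamma_*,1)$ is $n$-smoothing for some $n$.*

*Proof.* Discard the algebraic $\gamma$, and those for which some power $\gamma^j$ is exceptional in Fact 1. The discarded set has dimension zero. Take $n$ from Lemma A.6, and take $p$ in the relative interior of the face it provides, with entropy rate $h>\log(1/\gamma)$.

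Split the return into the terms with $j\mid t$ and the remaining terms. The two sums are independent, and both have self-similar laws with ratio $\gamma^j$. The first law has power Fourier decay. The second has entropy rate at least $jh-\log n$ per block, which exceeds $j\log(1/\gamma)$ for large $j$. It then has dimension one by Fact 2. The convolution is absolutely continuous by Fact 1. ∎

**Lemma A.8.** *If $\gamma$ is $n$-smoothing, then $\mathrm{INMR}_\gamma$ does not express FTR in the environment with one state and $n$ actions.*

*Proof by construction.* Policies are probability vectors $p$. Take a countable base for the relative interior of each positive-dimensional face. Choose pairwise disjoint Cantor sets, one in each basic open set. In each Cantor set choose a Borel subset that is not $\Sigma^0_4$ (Kechris, 1995, Theorem 22.4), and let $W$ be the union of these subsets.

Define $J$ to take distinct negative values at the vertices and to equal $1_W$ elsewhere. Let $F$ apply $J$ to the limiting action frequencies, with $F=0$ when these do not exist. By the law of large numbers, $\mathbb E_pF=J(p)$.

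Suppose that $(R,f)$ induces the same ordering, with value function $J_f$. The rewards are distinct, since the vertices are strictly ordered. Also $W=\{J_f>c\}$ for some $c$. Let $V$ be a nonempty relatively open subset of a positive-dimensional face on which the return laws are absolutely continuous.

On $V$, we may replace $f$ by a function of Baire class 2 that equals it Lebesgue almost everywhere. Bounded continuous wrappers have continuous value functions. By dominated convergence, bounded wrappers of Baire class 2 have value functions of Baire class 2. Truncating $f$ then shows that $J_f|_V$ has Baire class at most 3. So $W\cap V$ is $\Sigma^0_4$ in $V$. This is impossible, because $V$ contains one of the chosen Cantor sets. ∎

**Proof of Theorems 3.5 and 3.6.** Theorem 3.5 follows from Lemmas A.7 and A.8. With one state and two actions, every vector return is an affine function of the scalar $\sum_t\gamma^t1[a_t=a_1]$. So $\mathrm{IMORL}_\gamma$ and $\mathrm{INMR}_\gamma$ coincide in that environment, and Theorem 3.6 follows from Fact 3 and Lemma A.8. ∎

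**Proof of Proposition 3.7.** Each such $\gamma$ is $n$-smoothing for some $n$. Take the LAR objective on $E_n$, and suppose that a bounded $f$ expresses it. By (a), we can choose $p,p'$ so that the loop returns at both states are absolutely continuous.

Let $Z$ be the return under $\pi_0$, and let $Z_L$ be the sum of its first $L$ terms. Given exit at time $L$, the return has the law of $Z_L+\gamma^LY$, where $Y$ is bounded, absolutely continuous and independent of $Z_L$.

The rational translates of a set of positive Lebesgue measure cover almost all of $\mathbb R$. So for each $\varepsilon>0$, the law of $Y$ is bounded by a finite sum $C\sum_i\operatorname{law}(Z+y_i)$ plus a measure of mass $\varepsilon$. By self-similarity, the law of $Z_L+\gamma^LY$ is bounded by $C\sum_i\operatorname{law}(Z+\gamma^Ly_i)$ plus a measure of mass $\varepsilon$.

These laws are therefore uniformly absolutely continuous. They are supported in a common compact set and converge weakly to the law of $Z$. By Lusin's theorem, their integrals against the bounded Borel function $f$ converge as well. This proves (5), which contradicts (b). ∎
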